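# Generic strong duality for efficient solutions of multiobjective problems with convex objectives and D.C. constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with $k$ convex objectives and finitely many D.C. constraints, Boţ and Wanka proved strong duality at properly efficient solutions under a Slater condition on the linearized constraints. We determine how far these two assumptions can be removed generically. Let the space be finite-dimensional, the subtracted convex functions real-valued and $k\ge2$. For every affine perturbation of the constraints outside a set of codimension one, and almost every linear perturbation of the objectives, strong duality holds at all Pareto-efficient solutions outside a set of σ-finite $(k-2)$-dimensional Hausdorff measure. Both dimensions are optimal. Versions hold in locally convex spaces when the subtracted functions depend on finitely many linear functionals. We also study a single dual for the whole feasible set. Under finite-rank, regularity and compactness assumptions, $O(\varepsilon^{-(k-1)/2})$ of its constraints give accuracy $\varepsilon$ on average over the perturbed objectives, and this exponent is optimal.

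**Key words:** Multiobjective optimization, D.C. constraints, Conjugate duality, Proper efficiency, Generic properties

## 1. Introduction

A set defined by D.C. constraints $g_i-h_i\le0$ is a union of convex sets, obtained by replacing each $h_i$ with an affine minorant. Martínez-Legaz and Volle [13] built a scalar duality theory on this fact. Boţ and Wanka [2] attached a multiobjective dual to each of the convex pieces. Their main result, [2, Theorem 4.2], says that under a Slater condition for the pieces every properly efficient value is a maximal value of one of these duals. Later work on scalar problems gave global optimality conditions under other qualifications (see [4], [5]).

The purpose of this paper is to reach efficient solutions without assuming either the Slater condition or proper efficiency. Simple examples show that this is impossible for all data, so we measure the exceptions. Constraint qualifications are known to be generic for smooth and for semi-algebraic problems (cf. [15], [1]), and properly efficient values are known to be dense among the efficient ones under compactness (cf. [12]). Density gives no bound on the size of the remaining set, which may have positive $(k-1)$-dimensional measure.

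We first combine the duals of [2] into one problem. Under a weaker qualification we obtain weak duality with respect to the whole feasible set, strong duality and, if the upper image is closed, converse duality. This step uses standard tools and contains [2, Theorem 4.2] for proper $g_i$.

The main results concern real-valued $h_i$ that depend on finitely many linear functionals. The qualification we need then holds for all affine perturbations of the constraints outside a set of codimension one (Theorem 5.1). Whenever it holds, for almost every linear perturbation of the objectives, the efficient solutions without strong duality have dimension at most $k-2$, measured through these functionals (Theorem 5.2). Under a compactness assumption we also estimate the efficient values missed by the single dual (Theorem 5.3) and the number of linearizations it needs (Theorem 6.1). The last section shows that the bounds are optimal and that the perturbations cannot be omitted.

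Our method rests on the cap covering technique of Ewald, Larman and Rogers [7]. It was connected with D.C. functions by Pavlica and Zajíček [14] and refined by Fu, Pokorný and Rataj [9]. For real-valued data on a Euclidean space, Theorem 5.1 is essentially known from these papers and from the transversality result [18, Proposition 5.10]. What we add to it is that the $g_i$ may be arbitrary proper convex functions on a locally convex space. To our knowledge, Theorems 4.1, 5.2, 5.3 and 6.1 are new also in finite dimensions.

## 2. The setting of the problem

Let $X$ be a real Hausdorff locally convex space. Let $f_1,\dots,f_k,g_1,\dots,g_m$ be proper convex functions on $X$, and let $X_0$ be the intersection of their domains. Given convex functions $h_i:X\to\overline{\mathbb R}$, we consider

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in X_0: g_i(x)\le h_i(x),\ i=1,\dots,m\}.$$

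As in [2], each $f_j$ is assumed continuous at the points of $\bigcap_l\operatorname{dom}f_l$, each $h_i$ is assumed subdifferentiable on $\mathcal A$, and $0\cdot(+\infty)=+\infty$. Unlike [2], we exclude the value $-\infty$ for $g_i$ and discard points with an infinite objective value.

Vector inequalities, including strict ones, are meant in every component. We write $e=(1,\dots,1)^T$, $\Delta_n$ for the unit simplex of $\mathbb R^n$, vol for Lebesgue measure and $\mathcal H^s$ for Hausdorff measure. The letter $C$ denotes constants that depend on the data but not on $\varepsilon$, $\delta$ or $\nu$.

**DEFINITION 2.1** ([10]) *A point $\bar x\in\mathcal A$ is efficient if $x\in\mathcal A$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. It is properly efficient if there is an $M>0$ such that each $w=f(x)-f(\bar x)$, $x\in\mathcal A$, satisfies*

$$\max_jw_j\ge0\quad\text{and}\quad-\min_jw_j\le M\max_jw_j.\tag{1}$$

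Put $\partial h(x)=\prod_i\partial h_i(x)$. For $x^*\in(X^*)^m$ with all $h_i^*(x_i^*)$ finite, let

$$g_i^{x^*}=g_i+h_i^*(x_i^*)-\langle x_i^*,\cdot\rangle,\qquad\mathcal A_{x^*}=\{x\in X_0:g^{x^*}(x)\le0\}.$$

On $X_0$ we have $g^{x^*}\ge g-h$, with equality at $x$ if $x^*\in\partial h(x)$. Hence $\mathcal A$ is the union of the convex sets $\mathcal A_{x^*}$. Let $\Omega$ be the set of those $x^*$ that have a Slater point, that is, an $x'\in X_0$ with $g^{x^*}(x')<0$. Further, put

$$\mathcal A^\circ=\{x\in X_0:g(x)<h(x)\},\qquad S=\operatorname{cl}\big(f(\mathcal A^\circ)+\mathbb R^k_+\big).$$

We compare three qualifications.

- **(CQ)** Every $x^*$ with $h_i^*(x_i^*)-g_i^*(x_i^*)\le0$ for all $i$ belongs to $\Omega$.
- **(R)** $\partial h(x)\subseteq\Omega$ for every $x\in\mathcal A$.
- **(T)** $f(\mathcal A)\subseteq S$.

The first is the one of [13] and [2]. The last is an image space form of Tuy's regularity condition [16].

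If $x\in\mathcal A$ and $x^*\in\partial h(x)$, then $h_i^*(x_i^*)=\langle x_i^*,x\rangle-h_i(x)\le g_i^*(x_i^*)$. So (CQ) implies (R). The open segment from a point of $\mathcal A_{x^*}$ to a Slater point lies in $\mathcal A^\circ$, so the convexity of $f$ gives

$$f(\mathcal A_{x^*})\subseteq S\qquad(x^*\in\Omega).\tag{2}$$

Thus (R) implies (T).

The dual $(D_{x^*})$ of [2] has the variables $p_j\in X^*$, $q^j\in\mathbb R^m$ and $\lambda,t\in\mathbb R^k$. It maximizes the vector with components

$$-f_j^*(p_j)-\big((q^j)^Tg\big)^*\Big(\sum_iq^j_ix_i^*-\frac1{k\lambda_j}\sum_l\lambda_lp_l\Big)+t_j,\qquad j=1,\dots,k,$$

subject to $\lambda>0$, $\sum_j\lambda_jq^j\ge0$ and $\sum_j\lambda_jt_j=\sum_{i,j}\lambda_jq^j_ih_i^*(x_i^*)$.

We use two results of that paper. By [2, Theorem 4.1], no value $y$ of $(D_{x^*})$ satisfies $f(x)\le y\ne f(x)$ with $x\in\mathcal A_{x^*}$. By [2, Theorem 3.3], for $x^*\in\Omega$ and $\lambda>0$,

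$$\inf_{\mathcal A_{x^*}}\lambda^Tf=\max_{p\in(X^*)^k,\ q\in\mathbb R^m_+}\Theta_{x^*}(\lambda,p,q),\tag{3}$$

where

$$\Theta_{x^*}(\lambda,p,q)=\sum_iq_ih_i^*(x_i^*)-\sum_j\lambda_jf_j^*(p_j)-(q^Tg)^*\Big(\sum_iq_ix_i^*-\sum_j\lambda_jp_j\Big).$$

**DEFINITION 2.2** *Let $\bar x\in\mathcal A$ and $x^*\in\partial h(\bar x)$. Strong duality holds at $(\bar x,x^*)$ if $(D_{x^*})$ has a Pareto-efficient solution with value $f(\bar x)$.*

The following proposition isolates the argument of [2].

**PROPOSITION 2.1** *Let $\bar x\in\mathcal A$ and $x^*\in\partial h(\bar x)$.*

*(a) If $x^*\in\Omega$ and $\bar x$ minimizes $\lambda^Tf$ on $\mathcal A_{x^*}$ for some $\lambda>0$, then strong duality holds at $(\bar x,x^*)$.*

*(b) If strong duality holds at $(\bar x,x^*)$, then $\lambda^Tf+q^Tg^{x^*}\ge\lambda^Tf(\bar x)$ on $X_0$ for some $\lambda>0$ and $q\ge0$.*

**Proof.** (a) Let $(p,q)$ attain the maximum in (3). The maximum is finite, hence so is each conjugate in it. Put $q^j=q/(k\lambda_j)$ and choose $t_j$ so that the $j$-th dual objective equals $f_j(\bar x)$. Summing with the weights $\lambda_j$ and using (3) gives $\sum_j\lambda_jt_j=\sum_iq_ih_i^*(x_i^*)$. So this point is feasible, and it is efficient by [2, Theorem 4.1].

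(b) Apply Young's inequality to each conjugate in the dual objective, sum with the weights $\lambda_j$, and put $q=\sum_j\lambda_jq^j$. □

## 3. Duality with respect to the whole feasible set

For $0\le\eta\le1/k$ let $\Lambda_\eta=\{\lambda\in\Delta_k:\lambda\ge\eta e\}$ and

$$\sigma_\eta(w)=\max_{\lambda\in\Lambda_\eta}\lambda^Tw=(1-k\eta)\max_jw_j+\eta\sum_jw_j.$$

Functions of this kind are a classical means of describing proper efficiency (cf. [3]). If (1) holds, then $\sigma_\eta(w)\ge0$ for $\eta=1/(k+kM)$. Conversely, $\sigma_\eta(w)\le(1-\eta)\max_jw_j+\eta\min_jw_j$, so

$$\sigma_\eta(w)\ge0\quad\text{implies}\quad\max_jw_j\ge\eta|w|_\infty.\tag{4}$$

Therefore $\bar x\in\mathcal A$ is properly efficient if and only if $\sigma_\eta(f-f(\bar x))\ge0$ on $\mathcal A$ for some $\eta>0$.

By Fan's minimax theorem [8], any real convex functions $F_1,\dots,F_n$ on a nonempty convex set $Q$ and any nonempty compact convex $\Lambda\subseteq\mathbb R^n_+$ satisfy

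$$\inf_{x\in Q}\max_{\lambda\in\Lambda}\lambda^TF(x)=\max_{\lambda\in\Lambda}\inf_{x\in Q}\lambda^TF(x).\tag{5}$$

For $\Xi\subseteq\Omega$ we introduce the problem

$$(D_\Xi)\qquad\operatorname{v-max}\ y\quad\text{subject to}\quad\lambda(x^*)^Ty\le\Theta_{x^*}\big(\lambda(x^*),p(x^*),q(x^*)\big),\quad x^*\in\Xi.$$

Its variables are $y\in\mathbb R^k$, $\eta\in(0,1/k]$ and, for each $x^*\in\Xi$, a triple $(\lambda,p,q)(x^*)\in\Lambda_\eta\times(X^*)^k\times\mathbb R^m_+$. Let $\mathcal V_\Xi$ be the set of feasible values $y$, and let $\mathcal A_\Xi=\bigcup_{x^*\in\Xi}\mathcal A_{x^*}$. For $\Xi=\Omega$ we write $(D)$ and $\mathcal V$.

**PROPOSITION 3.1** *A vector $y$ belongs to $\mathcal V_\Xi$ if and only if $\sigma_\eta(f-y)\ge0$ on $\mathcal A_\Xi$ for some $\eta>0$. If $f$ is bounded below on $\mathcal A$, then $\mathcal V_\Xi$ contains the complement of $\operatorname{cl}(f(\mathcal A_\Xi)+\mathbb R^k_+)$.*

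**Proof.** The equivalence follows from (3) and (5), applied to each $\mathcal A_{x^*}$. If $y$ lies in the complement, there is a $\tau>0$ with $\max_j(f_j-y_j)>\tau$ on $\mathcal A_\Xi$. As $f$ is bounded below, the vectors $f(x)-y$, $x\in\mathcal A_\Xi$, satisfy (1) with a common $M$. □

**THEOREM 3.1** *Let (T) be fulfilled.*

*(a) There are no $x\in\mathcal A$ and $y\in\mathcal V$ with $f(x)\le y\ne f(x)$.*

*(b) A point $\bar x\in\mathcal A$ is properly efficient if and only if $f(\bar x)\in\mathcal V$. In this case $f(\bar x)$ is a maximal value of $(D)$, and strong duality holds at $(\bar x,x^*)$ for every $x^*\in\partial h(\bar x)\cap\Omega$.*

*(c) If $f(\mathcal A)+\mathbb R^k_+$ is closed, every maximal value of $(D)$ is the value of a properly efficient solution.*

*Conversely, if $f$ is bounded below on $\mathcal A$, then (a) implies (T).*

**Proof.** We have $\mathcal A^\circ\subseteq\mathcal A_\Omega$, and $\sigma_\eta$ is continuous and nondecreasing. By (2) and Proposition 3.1, $y\in\mathcal V$ if and only if $\sigma_\eta(\cdot-y)\ge0$ on $S$ for some $\eta>0$. Under (T) this is equivalent to $\sigma_\eta(f-y)\ge0$ on $\mathcal A$.

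This proves (a), the equivalence in (b) and the maximality. If $f(\bar x)\in\mathcal V$ and $x^*\in\partial h(\bar x)\cap\Omega$, then $\bar x$ minimizes $\lambda(x^*)^Tf$ on $\mathcal A_{x^*}$ by (3). So Proposition 2.1(a) applies.

For (c), let $y\in\mathcal V$, with parameter $\eta$, and suppose that $|w-y|_\infty\ge\tau>0$ for all $w\in S$. Since $\sigma_{\eta/2}=(\sigma_0+\sigma_\eta)/2$, relation (4) gives $\sigma_{\eta/2}(w-y)\ge\eta\tau/2$ on $S$. Hence $y+(\eta\tau/2)e\in\mathcal V$. A maximal $y$ therefore lies in $S\subseteq f(\mathcal A)+\mathbb R^k_+$, and (a) and (b) give the assertion.

Finally, let $f$ be bounded below on $\mathcal A$ and let $f(x)\notin S$ for some $x\in\mathcal A$. Proposition 3.1 gives $f(x)+\tau e\in\mathcal V$ for small $\tau>0$, so (a) fails. □

**REMARK 3.1** Under (CQ) we have $\emptyset\ne\partial h(\bar x)\subseteq\Omega$. Thus part (b) contains [2, Theorem 4.2] for proper $g_i$.

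## 4. A covering theorem for critical points

The next lemma is a version for functions of the cap covering of [7], and its proof follows the Macbeath region argument used there. We write $\partial_\varepsilon$ for the $\varepsilon$-subdifferential. Recall that a convex body $D\subseteq\mathbb R^d$ with centroid $o$ satisfies $o-D\subseteq d(D-o)$.

**LEMMA 4.1** *Let $\psi:\mathbb R^d\to\mathbb R$ be such that $\psi-|\cdot|^2$ is convex. Let $Z\subseteq\mathbb R^d$ be bounded and $c=12d+8$. For each $\varepsilon\in(0,1]$ there is a finite set $Z_\varepsilon\subseteq Z$ with*

$$\sum_{w\in Z_\varepsilon}\operatorname{vol}\partial_\varepsilon\psi(w)\le C$$

*such that every $z\in Z$ has a $w\in Z_\varepsilon$ satisfying*

$$\langle p-p',z-w\rangle\le c\varepsilon\qquad\text{for all }p\in\partial\psi(z),\ p'\in\partial\psi(w).\tag{6}$$

**Proof.** The conjugate $\psi^*$ is finite. Let $E$ be its epigraph, and for $P\in E$ put $M(P)=\{Q:P\pm Q\in E\}$. Then

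$$P'\in P+\tfrac12M(P)\quad\text{implies}\quad\tfrac12M(P)\subseteq M(P')\subseteq\tfrac32M(P).\tag{7}$$

Indeed, write $P'=P+Q_0/2$ with $Q_0\in M(P)$, and use the identities

$$P'\pm\tfrac12Q=\tfrac12(P+Q_0)+\tfrac12(P\pm Q),\qquad P\pm\tfrac23Q=\tfrac23(P'\pm Q)+\tfrac13(P-Q_0).$$

For $z\in Z$ consider the affine function

$$\ell_z(p,t)=t+\psi(z)-\langle p,z\rangle=[t-\psi^*(p)]+[\psi^*(p)+\psi(z)-\langle p,z\rangle].$$

Both brackets are nonnegative on $E$. The set $D_z=\partial_\varepsilon\psi(z)$ is compact and convex, and by strong convexity it contains a ball of radius $\sqrt\varepsilon$. Let $o_z$ be its centroid, let $P_z$ be the point above $o_z$ with $\ell_z(P_z)=2\varepsilon$, and put $M_z=M(P_z)$.

If $\pi\in(D_z-o_z)/d$, then $o_z\pm\pi\in D_z$. Hence

$$(\pi,\langle\pi,z\rangle+\tau)\in M_z\qquad\text{for }\pi\in(D_z-o_z)/d,\ |\tau|\le\varepsilon.\tag{8}$$

In particular, $\operatorname{vol}M_z\ge2\varepsilon d^{-d}\operatorname{vol}D_z$.

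Since $\ell_z\ge0$ on $E$, the linear part of $\ell_z$ is at most $2\varepsilon$ on $M_z$. So $\ell_z\le3\varepsilon$ on $B_z=P_z+\frac12M_z$. Each $(p,t)\in B_z$ thus satisfies $0\le t-\psi^*(p)\le3\varepsilon$, and $p$ lies in the bounded set $\partial_3\psi(Z)$. All the $B_z$ therefore lie in one set of volume at most $C\varepsilon$.

Choose $Z_\varepsilon\subseteq Z$ maximal such that the sets $B_w$, $w\in Z_\varepsilon$, are pairwise disjoint. Comparing volumes shows that $Z_\varepsilon$ is finite and gives the bound on the sum.

For $z\in Z$ there is a $w\in Z_\varepsilon$ with $B_z\cap B_w\ne\emptyset$. By (7), $M_z\subseteq3M_w$, and so $P_z-P_w\in2M_w$. Let $p\in\partial\psi(z)$ and let $P$ be the point above $p$ with $\ell_z(P)=2\varepsilon$. By (8), $P-P_z\in dM_z$, whence $P-P_w\in(3d+2)M_w$. It follows that

$$\psi(w)-\psi(z)-\langle p,w-z\rangle=\ell_w(P)-\ell_z(P)\le(6d+4)\varepsilon.$$

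The same argument applies with $z$ and $w$ interchanged. Adding the two inequalities gives (6). □

Now let $L:X\to\mathbb R^r$ be linear, $r\ge1$. Let $G_1,\dots,G_n:X_0\to\mathbb R$ and $H_1,\dots,H_n:\mathbb R^r\to\mathbb R$ be convex.

**DEFINITION 4.1** *Let $v\in(\mathbb R^r)^n$. A point $x\in X_0$ is $v$-critical if there are a weight $\mu\in\Delta_n$ and subgradients $\xi_i\in\partial H_i(Lx)$ such that $x$ minimizes $\sum_i\mu_i(G_i-\langle\xi_i+v_i,L\,\cdot\rangle)$ on $X_0$.*

**THEOREM 4.1** *Let $R>0$, and let $L$ and $G$ be bounded on $Y\subseteq X_0$. For each $\delta\in(0,1]$ there are finitely many sets $Y_\nu\subseteq Y$, points $x_\nu\in Y_\nu$ and compact sets $W_\nu\subseteq\mathbb R^{rn}$ with the following properties.*

*(i) If $|v|\le R$ and $x\in Y$ is $v$-critical, there is a $\nu$ such that $x\in Y_\nu$ and $W_\nu$ contains the closed ball of radius $\delta$ around $v$.*

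*(ii) For $x\in Y_\nu$, $i=1,\dots,n$ and $\xi\in\partial H_i(Lx_\nu)$,*

$$|Lx-Lx_\nu|+|G(x)-G(x_\nu)|\le C\delta,\qquad H_i(Lx)-H_i(Lx_\nu)-\langle\xi,Lx-Lx_\nu\rangle\le C\delta^2.$$

*(iii) $\sum_\nu\operatorname{vol}W_\nu\le C\delta^{1-n}$.*

**Proof.** We may assume that $Y$ is nonempty and that each of its points is $v$-critical for some $|v|\le R$.

*Step 1: the weights as subgradients.* Let $\kappa$ bound $|\xi_i+v_i|$ for $\xi_i\in\partial H_i(L(Y))$ and $|v|\le R$. Put $d=r+n-1$. For $(z,s)\in\mathbb R^r\times\mathbb R^{n-1}$ set $s_n=0$ and define the convex function

$$\Phi(z,s)=\inf_{x'\in X_0}\Big[\max_i(G_i(x')+s_i)+\kappa|z-Lx'|\Big].$$

For $x\in Y$ let $w(x)=(Lx,s(x))$, where $s_i(x)=G_n(x)-G_i(x)$. Taking $x'=x$ gives $\Phi(w(x))\le G_n(x)$.

Let $x$ be $v$-critical with data $\mu,\xi_i$, where $|v|\le R$, and put $\zeta=\sum_i\mu_i(\xi_i+v_i)$. The bracket above is at least $\mu^TG(x')+\mu^Ts+\langle\zeta,z-Lx'\rangle$, and this expression is smallest at $x'=x$. Hence

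$$\Phi(z,s)\ge G_n(x)+\langle\zeta,z-Lx\rangle+\mu^T(s-s(x)).$$

So $\Phi$ is finite on $\mathbb R^d$ and, with $\mu'=(\mu_1,\dots,\mu_{n-1})$,

$$\Phi(w(x))=G_n(x),\qquad(\zeta,\mu')\in\partial\Phi(w(x)).\tag{9}$$

*Step 2: the sets $Y_\nu$.* Regard the $H_i$ as functions of $(z,s)$. Apply Lemma 4.1 to $\psi=\Phi+\sum_iH_i+|\cdot|^2$, $Z=w(Y)$ and $\varepsilon=\delta^2$. This gives points $w_\nu=w(x_\nu)$. Let $Y_\nu$ consist of those $x\in Y$ for which $w(x)$ and $w_\nu$ satisfy (6).

Let $x\in Y_\nu$, $w=w(x)$, and let $\varphi$ be one of the summands of $\psi$. The subdifferentials of the other summands are monotone. Hence, for $\pi\in\partial\varphi(w)$ and $\pi'\in\partial\varphi(w_\nu)$, relation (6) yields

$$[\varphi(w)-\varphi(w_\nu)-\langle\pi',w-w_\nu\rangle]+[\varphi(w_\nu)-\varphi(w)-\langle\pi,w_\nu-w\rangle]\le c\delta^2.\tag{10}$$

Both brackets are nonnegative. The choice $\varphi=|\cdot|^2$ gives $|w-w_\nu|\le C\delta$. Since $\Phi$ is Lipschitz on bounded sets, (9) gives the first estimate in (ii). The choice $\varphi=H_i$ gives the second.

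Put $K_\nu=\partial_\varepsilon\psi(w_\nu)-\partial_\varepsilon\psi(w_\nu)$. This symmetric convex body contains the ball of radius $\delta$ around $0$. By the centroid inclusion it lies in a translate of $(d+1)\partial_\varepsilon\psi(w_\nu)$. Thus $\sum_\nu\operatorname{vol}K_\nu\le C$.

The second bracket in (10) shows that $\pi\in\partial_{c\varepsilon}\varphi(w_\nu)$. Add subgradients of the other summands at $w_\nu$ to $\pi'$, obtaining $p\in\partial\psi(w_\nu)$. Then $p+\pi-\pi'\in\partial_{c\varepsilon}\psi(w_\nu)$, and hence $p+(\pi-\pi')/c\in\partial_\varepsilon\psi(w_\nu)$. Consequently

$$\pi-\pi'\in cK_\nu.\tag{11}$$

*Step 3: the sets $W_\nu$.* Fix $\pi_\nu\in\partial\Phi(w_\nu)$ and $\xi_i^\nu\in\partial H_i(Lx_\nu)$, and put

$$F_\nu(v,\mu)=\Big(\sum_i\mu_i(\xi_i^\nu+v_i),\ \mu'\Big).$$

If $x\in Y_\nu$ is $v$-critical and $|v|\le R$, then (9) and (11) give

$$F_\nu(v,\mu)=(\zeta,\mu')-\sum_i\mu_i(\xi_i-\xi_i^\nu,0)\in\pi_\nu+2cK_\nu.$$

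So (i) holds for

$$W_\nu=\{v:|v|\le R+1,\ F_\nu(v,\mu)\in\pi_\nu+(2c+1)K_\nu\text{ for some }\mu\in\Delta_n\}.$$

To prove (iii), give $\Delta_n$ the uniform probability measure. Let $v\in W_\nu$, with corresponding weight $\mu^0$. The maps $F_\nu(v,\cdot)$ are uniformly Lipschitz. Hence $F_\nu(v,\mu)\in Q_\nu:=\pi_\nu+CK_\nu$ for all $\mu\in(1-\delta)\mu^0+\delta\Delta_n$, which is a set of measure $\delta^{n-1}$. By Fubini's theorem,

$$\delta^{n-1}\operatorname{vol}W_\nu\le\int_{\Delta_n}\operatorname{vol}\{v:|v|\le R+1,\ F_\nu(v,\mu)\in Q_\nu\}\,d\mu.$$

For fixed $\mu$, integrate first over a vector $v_i$ with $\mu_i\ge1/n$. This bounds the integrand by $C\operatorname{vol}\{\zeta\in\mathbb R^r:(\zeta,\mu')\in Q_\nu\}$. The integral is therefore at most $C\operatorname{vol}K_\nu$, and summation gives (iii). □

**COROLLARY 4.1** *For $Y$ as above and almost every $v$, the set $\{(Lx,G(x)):x\in Y\text{ is }v\text{-critical}\}$ has finite $\mathcal H^{n-1}$ measure.*

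**Proof.** For $|v|\le R$ the set is covered by $n_\delta(v)=\#\{\nu:v\in W_\nu\}$ balls of radius $C\delta$. By (iii) and Fatou's lemma, $\liminf\delta^{n-1}n_\delta(v)$, taken along $\delta=2^{-l}$, is finite almost everywhere. Now let $R$ run through the positive integers. □

## 5. Duality for the efficient solutions of the perturbed problem

In this section and the next we assume the following finite-rank condition.

- **(F)** $h_i=\hat h_i\circ L$, where $L:X\to\mathbb R^r$ is linear and continuous and the $\hat h_i:\mathbb R^r\to\mathbb R$ are convex.

It holds, with $L$ the identity, whenever $X=\mathbb R^r$ and the $h_i$ are real-valued. By the chain rule, $\partial h_i(x)=L^*\partial\hat h_i(Lx)$.

For $a=(v_i,b_i)_{i=1}^m\in\mathbb R^{m(r+1)}$ and $u\in(\mathbb R^r)^k$, let $(P^{a,u})$ be the problem with the data $g_i$ and

$$h_i^a=h_i+\langle v_i,L\,\cdot\rangle+b_i,\qquad f_j^u=f_j-\langle u_j,L\,\cdot\rangle.$$

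We call $a$ *regular* if this problem satisfies (R). This property does not depend on $u$. Under (CQ), $a=0$ is regular.

**THEOREM 5.1** *Under (F), the parameters $a$ that are not regular lie in a countable union of compact sets of finite $\mathcal H^{m(r+1)-1}$ measure. For every regular $a$ and every $u$, strong duality holds at $(\bar x,x^*)$ for all properly efficient solutions $\bar x$ of $(P^{a,u})$ and all $x^*\in\partial h^a(\bar x)$.*

**Proof.** The second assertion follows from Theorem 3.1.

Let $a$ be not regular. Take a feasible $x$ and $x^*\in\partial h^a(x)$ without a Slater point, and let $I=\{i:g_i(x)=h_i^a(x)\}$. Suppose some $x'\in X_0$ satisfied $g_i^{x^*}(x')<0$ for all $i\in I$. Then the points of the open segment from $x$ to $x'$ that are close to $x$ would be Slater points. So $I\ne\emptyset$ and $\max_{i\in I}g_i^{x^*}\ge0$ on $X_0$.

By (5), a convex combination of the $g_i^{x^*}$, $i\in I$, is nonnegative on $X_0$, and it vanishes at $x$. Thus $x$ is $v_I$-critical for the pairs $(g_i,\hat h_i)_{i\in I}$, where $v_I=(v_i)_{i\in I}$. Moreover,

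$$b_i=g_i(x)-h_i(x)-\langle v_i,Lx\rangle,\qquad i\in I.\tag{12}$$

Fix $I$ and a positive integer $R$, and let $Y=\{x\in X_0:|Lx|\le R,\ |g_i(x)|\le R\text{ for }i\in I\}$. Let $B$ be the set of those $a$ with $|a|\le R$ for which some $v_I$-critical $x\in Y$ satisfies (12). These countably many sets $B$ cover the parameters in question.

Apply Theorem 4.1 with $n=|I|$. If $a'$ is within $\delta$ of a point of $B$, then (i), (ii) and (12) give a $\nu$ such that $v'_I\in W_\nu$ and

$$|b_i'-g_i(x_\nu)+h_i(x_\nu)+\langle v_i',Lx_\nu\rangle|\le C\delta,\qquad i\in I.$$

The other coordinates of $a'$ are bounded. Hence the $\delta$-neighbourhood of $B$ has volume at most $C\delta^n\sum_\nu\operatorname{vol}W_\nu\le C\delta$. By a packing argument, $\operatorname{cl}B$ is covered by $C\delta^{1-m(r+1)}$ closed balls of radius $2\delta$. This proves the first assertion. □

We turn to solutions that are only efficient. In the proofs a regular $a$ is fixed and absorbed into $h$, which preserves (F).

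Suppose that $x'\in X_0$ and $g^{x^*}(x')\le-\alpha e$ with $\alpha>0$. If $x\in X_0$, $t\ge0$ and $g^{x^*}(x)\le te$, then convexity gives

$$x_t=\frac{\alpha x+tx'}{\alpha+t}\in\mathcal A_{x^*},\qquad f^u(x_t)\le\frac{\alpha f^u(x)+tf^u(x')}{\alpha+t}.\tag{13}$$

For $\rho>0$ and $j=1,\dots,k$ we use the penalized pairs

$$G_j=f_j+\rho\Big(\sum_ih_i+\max\{0,g_1-h_1,\dots,g_m-h_m\}\Big),\qquad H_j=H=\rho\sum_i\hat h_i.\tag{14}$$

Moving the sum inside the maximum shows that $G_j$ is convex on $X_0$. On $\mathcal A$ we have $G_j=f_j+H\circ L$.

**LEMMA 5.1** *Let $\bar x\in\mathcal A$, $x^*\in\partial h(\bar x)$, and let $x',\alpha$ be as above. Suppose that $\bar x$ minimizes $\lambda^Tf^u$ on $\mathcal A_{x^*}$, where $\lambda\in\Delta_k$, and that $\alpha\rho\ge\lambda^T(f^u(x')-f^u(\bar x))$. Then $\bar x$ is $u$-critical for the pairs (14), with weight $\lambda$.*

**Proof.** The functions $\beta_i=h_i-h_i(\bar x)-\langle x_i^*,\cdot-\bar x\rangle$ are nonnegative, and $g_i^{x^*}=g_i-h_i+\beta_i$. So (13) applies with

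$$t=t(x)=\sum_i\beta_i(x)+\max\{0,\max_i(g_i-h_i)(x)\}.$$

From $\lambda^Tf^u(x_t)\ge\lambda^Tf^u(\bar x)$ we obtain $\lambda^Tf^u(x)+\rho t(x)\ge\lambda^Tf^u(\bar x)$ on $X_0$, with equality at $\bar x$.

Write $x_i^*=L^*\xi_i$ with $\xi_i\in\partial\hat h_i(L\bar x)$, and put $\xi=\rho\sum_i\xi_i\in\partial H(L\bar x)$. The function $\lambda^Tf^u+\rho t$ differs by a constant from $\sum_j\lambda_j(G_j-\langle\xi+u_j,L\,\cdot\rangle)$. □

The next theorem is our main result. It needs no compactness.

**THEOREM 5.2** *Assume (F) and $k\ge2$, and let $a$ be regular. For almost every $u$ there is a set $Z_u\subseteq\mathbb R^r$ of σ-finite $\mathcal H^{k-2}$ measure with the following property. For every efficient solution $\bar x$ of $(P^{a,u})$ with $L\bar x\notin Z_u$ and every $x^*\in\partial h^a(\bar x)$, the dual $(D_{x^*})$ of this problem has a Pareto-efficient solution with value $f^u(\bar x)$.*

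**Proof.** Let the subscript $-j$ denote deletion of the $j$-th entry. Let $Z_u$ be the set of all $Lx$ such that, for some $j$ and some positive integer $\rho$, the point $x$ is $u_{-j}$-critical for the $k-1$ pairs (14) with index different from $j$. The set $X_0$ is a countable union of sets on which $L$ and $G$ are bounded. By Corollary 4.1 with $n=k-1$, the set $Z_u$ has σ-finite $\mathcal H^{k-2}$ measure for almost every $u$.

Let $\bar x$ be efficient and $x^*\in\partial h(\bar x)\subseteq\Omega$. By (5) with $\Lambda=\Delta_k$ and $F=f^u-f^u(\bar x)$, the point $\bar x$ minimizes $\lambda^Tf^u$ on $\mathcal A_{x^*}$ for some $\lambda\in\Delta_k$. By Lemma 5.1 it is $u$-critical with weight $\lambda$ for large $\rho$. If some $\lambda_j$ vanishes, then $L\bar x\in Z_u$. Otherwise Proposition 2.1(a) applies. □

For the corresponding result about $(D)$ we add a compactness assumption.

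- **(K)** The feasible set $\mathcal A$ of the problem under consideration is nonempty and weakly compact. The $f_j$ are real-valued on $X$ and bounded on $\mathcal A$.

The $f_j^u$ are then weakly lower semicontinuous, so $f^u(\mathcal A)+\mathbb R^k_+$ is closed.

Under (F), (R) and (K), the constants in Lemma 5.1 can be chosen uniformly. Indeed, the pairs $(z,\xi)$ with $z\in L(\mathcal A)$ and $\xi_i\in\partial\hat h_i(z)$ form a compact set. For $x_i^*=L^*\xi_i$ and fixed $x'\in X_0$, the number

$$g_i^{x^*}(x')=g_i(x')-\hat h_i(z)-\langle\xi_i,Lx'-z\rangle$$

depends continuously on $(z,\xi)$. So one $\alpha>0$ serves all $x^*\in\partial h(\mathcal A)$. The Slater points lie in $\mathcal A$, where $f^u$ is uniformly bounded for $|u|\le R$. Hence *for each $R$, one $\rho$ serves in Lemma 5.1 for all $|u|\le R$ and all $\bar x,x^*,\lambda$.*

**THEOREM 5.3** *Assume (F) and $k\ge2$, let $a$ be regular, and let (K) hold. For every $u$, the maximal values of the dual $(D)$ of $(P^{a,u})$ are exactly the properly efficient values. Let $\mathcal E_u$ be the set of the remaining efficient values. For almost every $u$ the following hold.*

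*(a) $\mathcal H^{k-1}(\mathcal E_u)=0$, and $\mathcal E_u$ is finite if $k=2$.*

*(b) If $X=\mathbb R^r$ and $L$ is the identity, then $\mathcal H^{k-2}(\mathcal E_u)<\infty$.*

**Proof.** The first assertion is contained in Theorem 3.1. Fix $R$ and a corresponding $\rho$. Let $|u|\le R$ and $y\in\mathcal E_u$. We claim that $y=f^u(x)$ for some $j$ and some $u_{-j}$-critical $x\in\mathcal A$.

For $0<\eta<1/k$ let $x_\eta$ minimize $\sigma_\eta(f^u-y)$ on $\mathcal A$, and put $w=f^u(x_\eta)-y$. Since $y$ is not a properly efficient value, $\sigma_\eta(w)<0$. So $w$ has a negative component, and by efficiency it also has a positive one.

Choose $x^*\in\partial h(x_\eta)$. By (5) there is a $\lambda^\eta\in\Lambda_\eta$ with $(\lambda^\eta)^T(f^u-y)\ge\sigma_\eta(w)$ on $\mathcal A_{x^*}$. Equality holds at $x_\eta$. This forces $\lambda_j^\eta=\eta$ whenever $w_j<\max_lw_l$, and such a $j$ exists. By Lemma 5.1, $x_\eta$ is $u$-critical with weight $\lambda^\eta$.

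Let $\eta\to0$ along a subnet on which $j$ is constant, $x_\eta$ converges weakly to some $x\in\mathcal A$, and the weights and subgradients converge. On $\mathcal A$ the $G_l$ are bounded and weakly lower semicontinuous, and $\partial H$ has a closed graph. So $x$ is $u$-critical with a weight whose $j$-th entry is zero. The inequalities $\sigma_\eta(f^u(x_\eta)-y)<0$ give $f^u(x)\le y$ in the limit. By efficiency $f^u(x)=y$, which proves the claim.

By Corollary 4.1 with $Y=\mathcal A$, for almost every $u$ the vectors $(Lx,G_{-j}(x))$ of these points $x$ form a set of finite $\mathcal H^{k-2}$ measure. In case (b), $f^u$ is Lipschitz on $\mathcal A$, and the assertion follows.

In general, $f_l^u=G_l-H\circ L-\langle u_l,L\,\cdot\rangle$ on $\mathcal A$. Hence $y_{-j}$ belongs to a Borel set $T_j\subseteq\mathbb R^{k-1}$, independent of $y$, with $\mathcal H^{k-2}(T_j)<\infty$. By efficiency $y_j=\phi_j(y_{-j})$, where

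$$\phi_j(y')=\inf\{f_j^u(x):x\in\mathcal A,\ f^u_{-j}(x)\le y'\}$$

is lower semicontinuous by (K). If $k=2$, the sets $T_j$ are finite, and hence so is $\mathcal E_u$.

For any $k$, divide $T_j\cap\{\phi_j<\infty\}$ into the Borel sets on which $\phi_j\in[l\tau,(l+1)\tau)$, $l\in\mathbb Z$. For an interval $J$ we have $\mathcal H^{k-1}(T\times J)\le C\,\mathcal H^{k-2}(T)\operatorname{vol}J$. So the graph of $\phi_j$ over $T_j$ has $\mathcal H^{k-1}$ measure at most $C\tau\mathcal H^{k-2}(T_j)$. Letting $\tau\to0$ proves (a). □

## 6. Duality with finitely many linearizations

We keep (F), (R) and (K). For the objectives $f^u$, call $\Xi\subseteq\Omega$ *$\varepsilon$-sufficient* if there are no $x\in\mathcal A$ and $y\in\mathcal V_\Xi$ with $f^u(x)+\varepsilon e<y$. The problem $(D_\Xi)$ then locates all efficient values $\bar y$ at once: $\bar y-\tau e\in\mathcal V_\Xi$ for $\tau>0$ by Proposition 3.1, while $\bar y+\tau e\notin\mathcal V_\Xi$ for $\tau>\varepsilon$.

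Let $N_u(\varepsilon)$ be the least cardinality of an $\varepsilon$-sufficient set. The exponent in the next theorem is the one that governs polyhedral approximation of a single convex body in $\mathbb R^k$ (cf. [6]). It depends neither on $m$ nor on $r$, although the constants do.

**THEOREM 6.1** *Assume (F), (R) and (K), and let $R>0$. For $0<\varepsilon\le1$, the function $u\mapsto N_u(\varepsilon)$ has on $\{|u|\le R\}$ a measurable majorant with integral at most $C\varepsilon^{-(k-1)/2}$. For almost every $u$,*

$$N_u(\varepsilon)=O\big(\varepsilon^{-(k-1)/2}\log^2(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

**Proof.** Apply Theorem 4.1 to the $k$ pairs (14), with the uniform $\rho$ and $Y=\mathcal A$. Choose $x^{*\nu}\in\partial h(x_\nu)$ and put $\Xi=\{x^{*\nu}:u\in W_\nu\}$.

Let $x\in\mathcal A$. Minimizing $e^Tf^u$ on $\{x'\in\mathcal A:f^u(x')\le f^u(x)\}$ gives an efficient $\bar x$ with $f^u(\bar x)\le f^u(x)$. By (5) and Lemma 5.1, $\bar x$ is $u$-critical. So $\bar x\in Y_\nu$ and $u\in W_\nu$ for some $\nu$. By (ii),

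$$g_i^{x^{*\nu}}(\bar x)\le\sum_l\big[h_l(\bar x)-h_l(x_\nu)-\langle x_l^{*\nu},\bar x-x_\nu\rangle\big]\le C\delta^2.$$

Now (13) provides $x''\in\mathcal A_\Xi$ with $f^u(x'')\le f^u(x)+C_1\delta^2e$, where $C_1\ge1$ is independent of $x$, $u$ and $\delta$. For $\delta^2=\varepsilon/C_1$, Proposition 3.1 shows that $\Xi$ is $\varepsilon$-sufficient. By (iii), $n(\varepsilon,u)=\#\{\nu:u\in W_\nu\}$ is the required majorant.

The series $\sum_{l\ge1}l^{-2}2^{-l(k-1)/2}n(2^{-l},u)$ is integrable, hence finite almost everywhere. Since $N_u$ is nonincreasing, the last assertion follows. □

## 7. The case $h=0$ and other special cases

All examples have $m=1$. In the finite-dimensional ones $L$ is the identity, and restriction to a box means that its indicator function is added to $g$.

**EXAMPLE 7.1** *The dimensions in Theorems 5.1, 5.2 and 5.3(b) are attained.* Let $X=\mathbb R^k$, $k\ge2$, $g(x)=|x|^2-4$ and $h=0$. On the hypersurface $b=-4-|v|^2/4$ the feasible set is a single point, so (R) fails. For $f(x)=x$ strong duality fails there too, by Proposition 2.1(b).

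Now take $a=0$ and $f_j(x)=|x-e_j|^2$, where the $e_j$ are the coordinate vectors. For small $u$ the points $e_j+u_j/2$ span a $(k-1)$-simplex inside $\mathcal A^\circ$. The point with barycentric coordinates $\lambda$ is the unique minimizer of $\lambda^Tf^u$, hence efficient. At such a point the multiplier $q$ in Proposition 2.1(b) must vanish. So strong duality fails on the whole relative boundary of the simplex, and by Theorem 3.1 the corresponding values lie in $\mathcal E_u$. The map $(f_j^u-f_k^u)_{j<k}$ is affine and injective on the simplex. Thus $\mathcal H^{k-2}(\mathcal E_u)>0$ for all small $u$.

**EXAMPLE 7.2** *Condition (CQ) is not generic.* Let $f$ be real-valued on $\mathbb R^r$, $g=|x|^4$ and $h=2|x|^2$. Take any $a$ with nonempty feasible set. The function $(h^a)^*-g^*$ is finite and continuous. It is nonpositive somewhere by feasibility. It is positive somewhere, since otherwise $g\le h^a$ everywhere. At a zero $x^*$ of it we have $\inf g^{x^*}=0$, so (CQ) fails.

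**EXAMPLE 7.3** *The objectives must be perturbed in Theorems 5.2 and 5.3.* Let $\phi:\mathbb R\to[0,1]$ be smooth and strictly decreasing, with $|\phi''|\le\kappa$, and let $\phi'$ vanish on a subset of $(0,1)$ of positive length. On $[0,1]\times[0,2]$ take $f(x)=x$, $g=\phi(x_1)+\kappa x_1^2-x_2$ and $h=\kappa x_1^2$. The point $(x_1,2)$ is a Slater point for $\nabla h(x)$, so (R) holds. All points of the graph of $\phi$ over $[0,1]$ are efficient. At those with $0<x_1<1$ and $\phi'(x_1)=0$, differentiation with respect to $x_1$ rules out the inequality in Proposition 2.1(b). So strong duality fails on a set of positive length, and $\mathcal H^1(\mathcal E_0)>0$.

**EXAMPLE 7.4** *Constant perturbations do not suffice in Theorem 5.1.* We use a construction of Whitney's type (cf. [17], [11]). On $\mathcal C=\{\sum_{l\ge1}\omega_l(2/5)^l:\omega_l\in\{0,1\}\}$ define $\theta=\sum_l\omega_l8^{-l}$. Two points whose digits first differ at place $l$ are at distance at least $(2/5)^l/3$. So $|\theta(z)-\theta(z')|\le C|z-z'|^2$ on $\mathcal C$. By Whitney's extension theorem, $\theta$ extends to $\mathbb R$ with a Lipschitz derivative vanishing on $\mathcal C$. The function

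$$\gamma(z)=\theta(z_1)+2\theta(z_2)+4\theta(z_3)$$

has a $\kappa$-Lipschitz gradient for some $\kappa>0$. This gradient vanishes on $\mathcal C^3$, and $\gamma(\mathcal C^3)=[0,1]$.

On $\mathbb R^3\times\mathbb R$ let $g=\gamma(z)+\kappa|z|^2+t^2$ and $h=\kappa|z|^2+b$. Take the six objectives $t\pm\beta z_l$, where $\beta=2\sqrt{3\kappa}$. For $b\in[0,1]$ choose $z_b\in\mathcal C^3$ with $\gamma(z_b)=b$. Feasible points satisfy $t^2\le\kappa|z-z_b|^2$, so $|t|\le\frac\beta2|z-z_b|_\infty$. Hence $(z_b,0)$ is properly efficient, with $M=3$. For $x^*=\nabla h(z_b,0)$, the function $g^{x^*}$ and its gradient vanish at this point, whereas $\partial(\lambda^Tf)/\partial t>0$ for $\lambda>0$. By Proposition 2.1(b), strong duality fails there for every $b\in[0,1]$.

**EXAMPLE 7.5** *Without (F), condition (R) can fail on an open set of affine perturbations.* Let $\vartheta(s)=s^2/2+2\cos s$. Its derivative has simple zeros at $s_0=0$ and at some $s_1\in(\pi/2,\pi)$, and $\vartheta(s_1)<\vartheta(s_0)$. Also $|\vartheta'(s)-s|\le2$. So $\vartheta'$ has Borel right inverses $\chi_0,\chi_1$ of linear growth that are continuous at $0$ and satisfy $\chi_l(0)=s_l$.

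On $L^2[0,1]\times\mathbb R$ take $g=\int\vartheta(z)+\|z\|^2+t^2$ and $h=\|z\|^2+\langle v,z\rangle+\tau t+b$. Let $z$ equal $\chi_0\circ v$ on $[0,\omega]$ and $\chi_1\circ v$ on $(\omega,1]$. Then $\nabla g=\nabla h$ at $(z,\tau/2)$. As $v\to0$, we have $\chi_l\circ v\to s_l$ in $L^2$. Hence, for $b$ in a compact subinterval of $(\vartheta(s_1),\vartheta(s_0))$ and all small $(v,\tau)$, the intermediate value theorem gives an $\omega$ for which also $g=h$ at this point. The corresponding $g^{x^*}$ is nonnegative, so (R) fails.

The last two examples use the following consequence of Proposition 3.1. If a finite $\Xi$ is $\varepsilon$-sufficient, then $f^u(\mathcal A)+\varepsilon e$ is covered by the $|\Xi|$ convex sets $\operatorname{cl}(f^u(\mathcal A_{x^*})+\mathbb R^k_+)$, $x^*\in\Xi$. These are contained in $U=f^u(\mathcal A)+\mathbb R^k_+$. We assume $k\ge2$.

**EXAMPLE 7.6** *The exponent in Theorem 6.1 is optimal.* On $Q=[1/(2\sqrt k),2]^k$ take $f(x)=x$, $g=1$ and $h=|x|^2$. For feasible $x$ we have $1+|x|^2\le3e^Tx$, so $2e$ is a Slater point and (R) holds. Write $f^u(x)=Tx$. For small $u$, the matrix $(T^{-1})^T$ maps $[1/(2\sqrt k),5]^k$ into $\mathbb R^k_+$.

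Let $x,x'\in Q$ be unit vectors such that $Tx+\varepsilon e$ and $Tx'+\varepsilon e$ lie in one convex subset of $U$. Put $w=(x+x')/2+\varepsilon T^{-1}e$. Then $T(w-x'')\ge0$ for some $x''\in\mathcal A$. For small $\varepsilon$ this gives $|w|^2-|x''|^2=\langle w-x'',w+x''\rangle\ge0$. Hence $|w|\ge1$ and $|x-x'|^2\le C\varepsilon$. Since the unit sphere meets the interior of $Q$, we obtain $N_u(\varepsilon)\ge C^{-1}\varepsilon^{-(k-1)/2}$ for all small $u$ and $\varepsilon$.

**EXAMPLE 7.7** *Without perturbation the exponent can double.* Let $d=k-1$. With $\gamma$ and $\kappa$ from Example 7.4, put $\Gamma(z)=(\gamma(z^1),\dots,\gamma(z^d))$ for $z\in(\mathbb R^3)^d$. Let

$$\Sigma=(\{0\}\cup\{1/\log l:l=3,4,\dots\})^d,\qquad Z=\{z\in\mathcal C^{3d}:\Gamma(z)\in\Sigma\}.$$

Take $f(y,z,t)=(y,-\sum_ly_l)+te$ and the convex functions

$$g=|y-\Gamma(z)|_\infty+2\kappa|z|^2-t,\qquad h=2\kappa|z|^2-\kappa\operatorname{dist}(z,Z)^2.$$

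Restrict $(y,z)$ to a compact box containing $\Sigma\times Z$, and $t$ to $[0,t_0]$, where $t_0$ is so large that $g<h$ for $t=t_0$. Then (K) holds. So does (R), with the Slater points $(y,z,t_0)$.

We have $|\Gamma(z)-\Gamma(z')|_\infty\le\kappa|z-z'|^2$ for $z'\in Z$, so feasible points satisfy $\operatorname{dist}_\infty(y,\Sigma)\le t$. Each $y\in\Sigma$ occurs in a feasible point with $t=0$.

Suppose that $(y',-\sum_ly'_l)+\varepsilon e\ge f(y,z,t)$ for a feasible point. Summing the components gives $t\le\varepsilon$. The individual components give $|y-y'|_\infty\le d\varepsilon$. Hence $\operatorname{dist}_\infty(y',\Sigma)\le k\varepsilon$.

A segment joining two points of $\Sigma$ violates this bound if one of them is at distance more than $2k\varepsilon$ from the rest of $\Sigma$. Such points therefore require different convex subsets of $U$. The gaps at $1/\log l$ are of order $1/(l\log^2l)$, so for small $\varepsilon$

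$$N_0(\varepsilon)\ge C^{-1}\big(\varepsilon\log^2(1/\varepsilon)\big)^{-(k-1)}.$$
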